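# Learning Homogeneous Multi-index Models without a Lipschitz Bound: Algorithms and SQ Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-homogeneous Lipschitz multi-index models, including bias-free ReLU networks, are learnable under the Gaussian in time that is a fixed polynomial in the ambient dimension $d$. We ask whether a bound on the $p$-th moment of the gradient, $p\ge2$, can replace the Lipschitz bound. The answer depends on the hidden dimension $K$. If $K\le p+1$, then $\widetilde O(d)$ samples and polynomial time suffice at every fixed accuracy. If $K>p+1$, then no Statistical Query (SQ) learner has complexity of fixed degree in $d$, even for noiseless ReLU networks.

For $p=2$ we determine the trade-off between resources and error. Normalize $\mathbf E\|\nabla f\|^2\le1$. For $K=3$, our algorithm attains squared error $(1+o(1))/((m+1)^2\log\log d)$ from $d^{m/2+o(1)}$ samples, and an SQ lower bound matches the leading constant. The cost of accuracy is therefore doubly exponential. For $K\ge4$, the exponent of $d$ at error $\epsilon$ is $\Theta(\min\{\sqrt{K/\epsilon},1/\epsilon\})$.

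## 1 Introduction

Multi-index models describe responses that depend on a few unknown linear features of a high-dimensional input.

**Definition 1.1 (Homogeneous MIM).** A function $f:\mathbb R^d\to\mathbb R$ is a *$K$-MIM* if it depends only on the projection of its input onto a $K$-dimensional subspace $W$. It is *homogeneous* if $f(tx)=tf(x)$ for all $t>0$.

The learner sees examples $(x,f(x))$ with $x\sim\mathcal N(0,I_d)$. The error of a hypothesis $h$ is $\mathbf E(h(x)-f(x))^2$.

Diakonikolas, Iakovidis, Kane and Ren [DIKR25] relate the complexity of this task to low-degree conditional moments. The smoothness assumption in their general theorem is a bound on $\mathbf E\|\nabla f\|^2$. Their main application assumes more: it learns homogeneous *$L$-Lipschitz* MIMs in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(KL/\epsilon)}$. The difference matters for a ReLU network, whose Lipschitz constant is set by its steepest linear region, however unlikely that region is. This suggests a question:

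> Does homogeneity still make a MIM easy when its gradient is bounded only on average?

**Definition 1.2 (Bounded Gradient Moment).** For $p\in[2,\infty)$, let $\mathcal H^p_{K,L}$ be the class of homogeneous $K$-MIMs in $W^{1,p}_{\rm loc}$ with $\mathbf E\|\nabla f(x)\|^p\le L^p$.

Each of these classes contains the Lipschitz class of [DIKR25].

### 1.1 Our Results

Throughout, $p\ge2$ and the integers $K,m\ge2$ are fixed, and $q=m+1$. Implied constants may depend on them unless called absolute. Logarithms are natural. Our algorithms succeed with probability $9/10$ and run in time polynomial in their sample size.

An SQ algorithm of tolerance $\tau$ receives expectations of $[0,1]$-valued functions of an example, up to adversarial error $\tau$.

**Definition 1.3 ($m$-Hardness).** An error level is *$m$-hard* for a class if the following holds for every fixed $\eta>0$ and all large $d$. Any SQ algorithm attaining that error with probability $2/3$, on noiseless labels, needs $2^{d^{\Omega(1)}}$ queries or tolerance below $d^{-(m+1)/4+\eta}$.

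In the customary reading, this tolerance corresponds to about $d^{(m+1)/2}$ samples. Our first theorem answers the question for every $K$ and $p$.

**Theorem 1.4 (Dimension Threshold).**

1. If $K\le p+1$, then $\mathcal H^p_{K,L}$ is learnable to error $\epsilon$ from $C(K,p,L^2/\epsilon)\,\widetilde O(d)$ samples.
2. If $K>p+1$, then for every $m$ there is $c>0$ such that error $cL^2$ is $m$-hard for $\mathcal H^p_{K,L}$.

For $p=2$, the critical hidden dimension is three.

**Theorem 1.5 (Three Indices).** Let
$$\epsilon_m(d)=\frac{L^2}{(m+1)^2\log\log d}.$$
The class $\mathcal H^2_{3,L}$ is learnable to error $(1+o(1))\epsilon_m(d)$ from $d^{m/2+o(1)}$ samples. Error $(1-o(1))\epsilon_m(d)$ is $m$-hard.

**Corollary 1.6 (Doubly Exponential Cost).** As $\epsilon\to0$, the class $\mathcal H^2_{3,1}$ is learnable to error $\epsilon$ from $\widetilde O(d)\exp\exp((1/9+o(1))/\epsilon)$ samples. Conversely, fix $a>0$. If an SQ learner has query count and inverse tolerance at most $d^a\Phi(\epsilon)$, then $\Phi(\epsilon)\ge\exp\exp(\Omega_a(1/\epsilon))$.

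For $K=2$, the same algorithm needs only $\widetilde O(d)\exp(\widetilde O(L/\sqrt\epsilon))$ samples. For $K\ge4$, define
$$\mathcal E_m(K)=\max_{3\le k\le K-1}\Big(\frac1{K-k}+\frac{q(q+k-2)}{k-2}\Big)^{-1}.$$
Up to absolute constants, this equals $\min\{K/m^2,1/m\}$.

**Theorem 1.7 (Four or More Indices).** Let $K\ge4$. The class $\mathcal H^2_{K,L}$ is learnable to error $\mathcal E_m(K)L^2+\epsilon$ from $C(K,m,L^2/\epsilon)\,\widetilde O(d^{m/2})$ samples. Error $c\,\mathcal E_m(K)L^2$ is $m$-hard for an absolute constant $c>0$. For $m\in\{2,3\}$, error $(1-o(1))\mathcal E_m(K)L^2$ is $m$-hard.

For example, with four indices, nearly linearly many samples reach error $L^2/13+o(1)$, and every smaller constant is $2$-hard.

All three lower bounds hold for noiseless bias-free ReLU networks in the class, with unrestricted size.

Two qualifications apply. For $K\ge4$, the factors $C(\cdot)$ come from a compactness argument and are not explicit. Also, the upper bounds use a spectral algorithm on samples, and we do not claim an SQ implementation at the matching tolerance.

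### 1.2 Technical Overview

**Algorithm.** Suppose we have found $V\subseteq W$. Let $v$ denote its coordinates, and let $u\in\mathbb R^k$ denote the remaining coordinates of $W$. We test $y$ and $y^2$ against polynomials of high degree in $v$ and degree at most $m$ in $u$.

Homogeneity converts powers of $\|v\|^2$ into powers of $\|u\|^2$. As a result, if every test vanishes, then $f(v,\cdot)$ has the same variance on every sphere $\|u\|=r$, however small. A nonzero variance forces a gradient of order $1/r$, and $\mathbf E r^{-p}$ is finite only when $k>p$. The test with $y^2$ always finds a first direction, so $k\le K-1$. This explains the threshold.

**SQ lower bound.** For $k>p$ we use $\|v\|\psi(u/\|u\|)$, where the level sets of $\psi$ are weighted spherical designs.

For $k=p=2$, the natural candidate is $|v|\cos(q\arg u)$, whose gradient energy diverges logarithmically. Smoothing it within distance $1/N$ of the axis costs energy of order $\log N$, but exposes a moment of size $1/\mathrm{poly}(N)$. We modify the label distribution around the smoothed region so that the defect has no low Fourier frequencies. The exposed moment drops to $e^{-\Omega(N)}$ at bounded extra energy. The two steps give the two exponentials.

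### 1.3 Related Work

Iterative recovery through conditional moments comes from [CM20, CKM22, DIKZ25, DIKR25]. Our estimator is a decoupled version of the unfolded Hermite U-statistic of Damian, Lee and Bruna [DLB25].

That work characterizes the sample exponent of each *fixed* model and shows that ReLU networks have generative leap at most two. Its constants depend on the link function. Latourelle-Vigeant and Misiakiewicz [LM26] also allow links that vary with $d$, and state bounds in terms of their harmonic coefficients. Our question is how small these signals can be uniformly over a class. Recent advances on positive shallow networks [DDWZ26, Zhe26] and Boolean MIMs [DIKM26] concern different classes.

Damian et al. [DPLB24] construct single-index links of arbitrary generative exponent from families of level sets. We use that idea, with classical quadrature identities that also control the gradient. The condition $k>p$ is familiar from Sobolev capacity, and the logarithmic energy is that of a planar vortex [BBH94].

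**Comparison with [DIKR25].** Their homogeneous learner, like that of [CKM22], thresholds the residual $f(v,u)-f(v,0)$. The Lipschitz bound ensures that a large residual forces a large $\|u\|$. This implication fails for our classes. To our knowledge, the best previous guarantee for $\mathcal H^2_{K,L}$ was Hermite regression, at cost $d^{O(L^2/\epsilon)}$.

## 2 Algorithm for Homogeneous MIMs

By scaling, take $L=1$. For $V\subseteq W$, put $U=W\cap V^\perp$, $j=\dim V$ and $k=\dim U$. Write $x_W=(v,u)$ and $u=r\theta$ with $r=\|u\|$. The *residual* is $\mathrm{res}(f,V)=\mathbf E\,\mathrm{Var}(f\mid v)$.

Let $F$ be the restriction of $f$ to the unit sphere of $W$. By homogeneity,
$$\|\nabla f\|^2=F^2+\|\nabla_SF\|^2,\qquad \mathbf Ef^2=K\,\mathbf EF^2. \tag{1}$$
Let $H_\ell$ be the normalized Hermite tensor. We flatten order-$\ell$ tensors into $d\times d^{\ell-1}$ matrices.

**Definition 2.1 (Stalled Subspace).** A subspace $V\subseteq W$ is *$N$-stalled* if
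$$|\mathbf E[f^av^\alpha P(u)]|\le\sigma\|P\|_2,\qquad \sigma=N^{-N},$$
for all $a\in\{1,2\}$, all $|\alpha|\le N$, and all mean-zero polynomials $P$ of degree at most $m$.

> **LearnHomogeneous$(K,m,N)$**
>
> 1. Set $\lambda=\sigma^2/(2K)$, $B=N^{C_1N}$ and $n=d^{m/2}(N^N\log d)^{C_2}$. Let $[\cdot]$ denote clipping to $[-B,B]$. Start with an empty list $w$.
> 2. While the list $w=(w_1,\dots,w_j)$ has $j<K$:
>    - Put $V=\mathrm{span}(w)$ and $v=(w_i\cdot x)_{i\le j}$.
>    - For all $a\in\{1,2\}$, $|\alpha|\le N$ and $1\le\ell\le m$, form two independent $n$-sample means $\widehat T,\widehat T'$ of $[y]^a[v^\alpha]H_\ell(x_{V^\perp})$.
>    - Set $\widehat M=\frac12\sum_{a,\alpha,\ell}(\widehat T\widehat T'^\top+\widehat T'\widehat T^\top)$. If its largest eigenvalue is at most $\lambda$, exit the loop. Otherwise append a top unit eigenvector to $w$.
> 3. Using fresh samples and the final list, return the empirical Hermite expansion $h$ of $[y]$ in $v$, up to degree $N^2$.

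**Proposition 2.2 (Finding a Stalled Subspace).** For suitable constants $C_1,C_2$, the following holds. Let $f\in\mathcal H^2_{K,1}$, and let the labels satisfy $\mathbf E(y-f(x))^2\le N^{-C_2N}$. With probability $9/10$, there is an $N$-stalled $V^*\subseteq W$ such that
$$\mathbf E(h-f)^2\le\mathrm{res}(f,V^*)+O(N^{-2}).$$

The proof is a perturbation argument, given in Appendix A. The main work is to bound the residual.

**Proposition 2.3 (Residual of a Stalled Subspace).** As $N\to\infty$, uniformly over $f\in\mathcal H^p_{K,1}$ and $N$-stalled $V$, the residual is at most:

1. $o(1)$ if $K\le p+1$;
2. $\mathcal E_m(K)+o(1)$ if $K\ge4$;
3. $(1+o(1))/(q^2\log N)$ if $K=3$, and $O(N^{-2})$ if $K=2$.

The two propositions give all our upper bounds. For Theorems 1.4 and 1.7, take $N$ to be a large constant depending on the accuracy. For Theorem 1.5, take $N=\lfloor\log d/(\log\log d)^2\rfloor$. For Corollary 1.6, take $m=2$ and $\log N=(1+o(1))/(9\epsilon)$.

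### 2.1 Propagation of Moments

If $\Phi$ is homogeneous of degree $s$ on $\mathbb R^K$, polar coordinates give
$$\mathbf E[\Phi\|x\|^2]=(K+s)\,\mathbf E\Phi. \tag{2}$$
In particular, $\mathbf E[f^2(\|x_W\|^2-K)]=2\mathbf Ef^2$. So a stalled subspace with $j=0$ has residual $O(\sigma)$. If $k=0$, the residual is zero. From now on, assume $j,k\ge1$.

**Lemma 2.4.** Let $V$ be $N$-stalled. Let $Y$ be a homogeneous harmonic polynomial on $U$ of degree $0\le\ell\le m$, with $\|Y\|_2=1$. For $a\in\{1,2\}$ and $|\alpha|+2b\le N$,
$$\big|\mathbf E\big[f^av^\alpha\big(r^{2b}Y-\mathbf E[r^{2b}Y]\big)\big]\big|\le(CN)^b\sigma.$$

*Proof.* Put $c(\alpha,b)=\mathbf E[f^av^\alpha r^{2b}Y]$. Since $r^2=\|x_W\|^2-\|v\|^2$, identity (2) gives
$$c(\alpha,b+1)=(K+a+\ell+|\alpha|+2b)\,c(\alpha,b)-\sum_{i\le j}c(\alpha+2e_i,b).$$
If $\ell\ge1$, then $|c(\alpha,0)|\le\sigma$, and induction on $b$ proves the claim.

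If $\ell=0$, put $\mu_b=\mathbf Er^{2b}$ and $\Delta(\alpha,b)=c(\alpha,b)-\mu_bc(\alpha,0)$. Using $\mu_{b+1}=(k+2b)\mu_b$, the recursion becomes
$$\Delta(\alpha,b+1)=(K+a+|\alpha|+2b)\Delta(\alpha,b)-\sum_{i\le j}\Delta(\alpha+2e_i,b)+\mu_b\Delta(\alpha,1).$$
We have $|\Delta(\alpha,1)|\le\sqrt{2k}\,\sigma$ and $\mu_b\le(k+N)^b$. Induction again applies. ∎

### 2.2 Proof of Proposition 2.3, Parts 1 and 2

Consider any sequence of $N$-stalled pairs with $N\to\infty$. After rotating and passing to a subsequence, the spaces $V\subset W=\mathbb R^K$ are fixed. By (1) and Rellich's theorem, a further subsequence converges in Gaussian $L^2$ to some $f\in\mathcal H^p_{K,1}$. The residuals converge, so it suffices to bound the residual of $f$.

Each expectation in Lemma 2.4 is an integral of $F^a$ against a bounded function on the sphere. It therefore vanishes for the limit $f$. Hence
$$\mathbf E[f^aY\mid v,r]-\mathbf E[f^a\mid v]\,\mathbf EY$$
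is orthogonal to every polynomial in $(v,r^2)$. This function is rotation invariant in $u$, so it is orthogonal to all polynomials. It lies in $L^{1+1/K}$, because Sobolev's inequality gives $f\in L^{2+4/K}$. Polynomials are dense in the dual space, so it is zero.

It follows that, for almost every $(v,r)$, the function $\theta\mapsto f(v,r\theta)$ has:

- no spherical harmonics of degrees $1,\dots,m$;
- variance $\rho(v)^2:=\mathrm{Var}(f\mid v)$, independently of $r$.

The second property and the homogeneity of $f$ show that $\rho$ is homogeneous. If $k=1$, the first property gives $\rho=0$. If $k\ge2$, the spectrum of the spherical Laplacian gives
$$\mathbf E_\theta\|\nabla_uf(v,r\theta)\|^2\ge q(q+k-2)\,\rho(v)^2/r^2. \tag{3}$$

By Jensen's inequality and independence, $1\ge\mathbf E\|\nabla f\|^p\ge\mathbf E\rho^p\cdot\mathbf Er^{-p}$. Thus $\rho=0$ whenever $k\le p$. Since $k\le K-1$, Part 1 follows.

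For Part 2 we may now assume $k\ge3$, so that $\mathbf Er^{-2}=1/(k-2)$. Standard deviation is a 1-Lipschitz functional on $L^2(u)$, which gives $\|\nabla\rho\|^2\le\mathbf E_u\|\nabla_vf\|^2$. Euler's identity gives
$$\mathbf E\|\nabla\rho\|^2\ge\mathbf E[\rho^2/\|v\|^2]=\mathbf E\rho^2/j.$$
Adding (3), we obtain
$$1\ge\Big(\frac1j+\frac{q(q+k-2)}{k-2}\Big)\mathbf E\rho^2.$$
Since the residual is $\mathbf E\rho^2$, this proves Part 2. ∎

### 2.3 Proof of Proposition 2.3, Part 3

First suppose $j=2$ and $k=1$. Apply Lemma 2.4 with $Y=1$ and $Y=u$. The function $f-\mathbf E[f\mid v]$ then has correlation at most $C^NN^{-N/2}$ with every monomial of degree at most $N$. Normalized Hermite polynomials of these degrees have coefficients $e^{O(N)}$, so its part of degree at most $N$ has norm $e^{O(N)}N^{-N/2}$. The rest has squared norm at most $\mathbf E\|\nabla f\|^2/N$. The residual is therefore $O(1/N)$.

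It remains to treat $j=1$ and $K\in\{2,3\}$. We work on the sphere and write $z$ for the coordinate along $V$.

**Step 1: Zonal moments.** For $\Phi$ homogeneous of degree $a$, let $M_i=\mathbf E_S[\Phi z^i]$. By (2),
$$\mathbf E[\Phi v^i(r^2-k)]=\mathbf E\|x_W\|^{a+i}\cdot\big((1+a+i)M_i-(K+a+i)M_{i+2}\big). \tag{4}$$
The prefactor is at least one. So if the left side is $O(\sigma)$, then $|M_{i+2}|\le|M_i|+O(\sigma)$.

Choose $F_0=c_1z+c_2|z|$ so that $F-F_0$ is orthogonal to $1$ and $z$. Put $\kappa=K\,\mathbf EF^2$, so that $\mathbf E[F^2-\kappa z^2]=0$. The numbers $c_1,c_2,\kappa$ are $O(1)$.

Subtracting a function of $v$ from $\Phi$ does not change the left side of (4). Apply (4) to $f-c_1v-c_2|v|$ and to $f^2-\kappa v^2$. For $i\le N$, this gives
$$\mathbf E[(F-F_0)z^i]=O(N\sigma), \tag{5}$$
and for even $i\le N$,
$$\mathbf E[(F^2-\kappa z^2)z^i]=O(N\sigma). \tag{6}$$

**Step 2: Low angular frequencies.** Write $F=F_0+F_1+F_2$, where $F_2$ consists of the harmonics in $\theta$ of degree greater than $m$.

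The part of $F_1$ of spherical degree at most $N$ is spanned by orthonormal functions $Q(z)Y(u)$. Here $Y$ is harmonic of degree at most $m$, and $Q$ has degree at most $N$ and coefficients $e^{O(N)}$. Use (5) when $Y$ is constant and Definition 2.1 otherwise. This part then has norm $e^{O(N)}\sigma$.

Angular projection commutes with the spherical Laplacian, so $\|\nabla_SF_1\|_2=O(1)$. The remaining spherical harmonics have eigenvalues at least $N^2$. Hence
$$\|F_1\|_2=O(1/N). \tag{7}$$

If $K=2$, then $F_2=0$ and the residual is $O(N^{-2})$. If $K=3$, put $\kappa_0=c_1^2+c_2^2=3\mathbf EF_0^2$. Then
$$\mathrm{res}(f,V)\le3\mathbf E(F-F_0)^2=\kappa-\kappa_0+O(1/N). \tag{8}$$

**Step 3: The logarithm.** Let $K=3$, so that $z$ is uniform on $[-1,1]$. Put $t=\lfloor N/\log N\rfloor$ and define
$$P(\cos\vartheta)=\frac1{\sin^2\vartheta}\Big(1-\frac{\sin^2t\vartheta}{t^2\sin^2\vartheta}\Big).$$
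This is an even polynomial of degree $2t-4\le N$ with coefficients $e^{O(N)}$. The identity $\sin t\vartheta/\sin\vartheta=\sum_{i=0}^{t-1}\cos((t-1-2i)\vartheta)$ shows that
$$0\le P\le\min\{Ct^2,(1-z^2)^{-1}\}.$$
Splitting the integrals at $\sin\vartheta=1/t$ gives $\|P\|_2=O(t)$ and $\mathbf E[z^2P]=\log t+O(1)$.

By (6), $\mathbf E[F^2P]=\kappa\,\mathbf E[z^2P]+o(1)$. By (7),
$$\mathbf E[(F_0+F_1)^2P]=\kappa_0\mathbf E[z^2P]+O(t/N+t^2/N^2).$$
On each circle of latitude, $F_2$ is orthogonal to $F_0+F_1$ and has frequencies at least $q$. Therefore
$$1\ge\mathbf E\|\nabla_SF\|^2\ge q^2\,\mathbf E\frac{F_2^2}{1-z^2}\ge q^2\,\mathbf E[F_2^2P]=q^2(\kappa-\kappa_0)(\log t+O(1))+o(1).$$
Together with (8), this proves Part 3. ∎

## 3 SQ Lower Bounds for Homogeneous MIMs

For a link $g(v,u)$ on $\mathbb R^j\times\mathbb R^k$, write $\mathrm{res}(g)=\mathbf E\,\mathrm{Var}(g\mid v)$. Define its *moment defect* by
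$$\nu(g)=\sup_{\phi,P}\big|\mathbf E[\phi(v,g(v,u))P(u)]\big|.$$
Here $\phi$ is measurable with $|\phi|\le1$, and $P$ is a mean-zero, unit-variance polynomial of degree at most $m$. Rescaling $g$ does not change $\nu(g)$.

**Lemma 3.1 (Small Defect Implies Hardness).** Let $g=g_d$ satisfy $|g(x)|\le C\|x\|$ and $\nu(g)\le d^{-2m}$. Then error $\mathrm{res}(g)-1/\log d$ is $m$-hard for the rotations of $g$ in $\mathbb R^d$.

This is a version of the relativized non-Gaussian component analysis bound of [DIKR25]. Appendix B proves it with the exponent $(m+1)/4$ that we need, using the fact that $u$ is marginally Gaussian.

### 3.1 Above the Threshold

Call a nonconstant Lipschitz function $\psi$ on $S^{k-1}$ an *$m$-design function* if $\mathbf E\psi=0$ and $\mathbf E[P(\theta)\mid\psi(\theta)]=\mathbf EP(\theta)$ for all polynomials $P$ of degree at most $m$. Put $R(\psi)=\mathbf E\|\nabla_S\psi\|^2/\mathbf E\psi^2$.

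**Lemma 3.2 (Design Functions).** An $m$-design function exists for every $k\ge3$. One can take:

1. $R=(m+k-1)^2$ if $k$ is even;
2. $R\le Cm^2$, with $C$ absolute, if $k=3$;
3. $R=q(q+k-2)$ if $m\in\{2,3\}$.

*Proof.* **Even $k$.** Write $\theta_1=\cos\vartheta$ and take $\psi=\cos n\vartheta$ with $n=m+k-1$. The function $\mathbf E[P\mid\theta_1]\sin^{k-2}\vartheta$ is an even trigonometric polynomial of degree less than $n$. Every function of $\psi$ has frequencies in $n\mathbb Z$, so only its constant term contributes to their product integral. This proves the design property. It also gives $\mathbf E\psi=0$, $\mathbf E\psi^2=1/2$ and $\mathbf E\|\nabla_S\psi\|^2=n^2/2$.

**Odd $k$.** Take the least $n$ with $2n-1\ge m+k-3$. For $|c|\le1/2$, let $J_c$ be the degree-$n$ orthonormal Jacobi polynomial on $[-1,1]$ for the weight $e^{c\omega(z)}$, where $\omega(z)=\log\frac{1+z}{1-z}$. Denote its zeros by $z_1(c)<\dots<z_n(c)$.

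For $z>1$, Jacobi's equation shows that $Y_c=(\frac{z+1}{z-1})^{c/2}J_c$ solves
$$((1-z^2)Y')'+\Big(n(n+1)-\frac{c^2}{1-z^2}\Big)Y=0.$$
So does $Y_{-c}$. Their Wronskian is a constant multiple of $(1-z^2)^{-1}$, and hence $Y_c'/Y_c-Y_{-c}'/Y_{-c}=O(z^{-2n-2})$. Expanding at infinity gives
$$\sum_i\big(z_i(c)^l-z_i(-c)^l\big)=c\,(1-(-1)^l)\qquad(l\le2n).$$
Equivalently,
$$\sum_i\int_{z_i(-c)}^{z_i(c)}P=c\int_{-1}^1P\qquad(\deg P\le2n-1). \tag{9}$$

We bound the speed of the zeros by Markov's argument. Differentiate the Gauss quadrature rule in $c$, holding the test polynomial $J_c^2/(z-z_i)$ fixed. This polynomial has weighted integral zero, and $\omega'\ge2$. With $\lambda_i$ the quadrature weights, we get
$$\lambda_iJ_c'(z_i)^2\,z_i'(c)=\int_{-1}^1J_c^2\,e^{c\omega}\,\frac{\omega(z)-\omega(z_i)}{z-z_i}\,dz\ge2.$$
The weights satisfy $\lambda_iJ_c'(z_i)^2=(2n+1)/(1-z_i^2)$ [Sze75, (15.3.1)]. Thus
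$$z_i'(c)\ge\frac{2(1-z_i^2)}{2n+1}. \tag{10}$$

At $c=\pm1/2$ the polynomials are Chebyshev polynomials of the third and fourth kinds. The intervals $[z_i(-\frac12),z_i(\frac12)]$ are therefore the disjoint intervals $[\cos\frac{2l\pi}{2n+1},\cos\frac{(2l-1)\pi}{2n+1}]$, for $1\le l\le n$.

Define $\psi_0(z_i(c))=|c|$ on these intervals and $\psi_0=1/2$ elsewhere. By (10), $\psi_0$ is Lipschitz. The density of $\theta_1$ is a polynomial of degree $k-3$. So (9) gives
$$\mathbf E[P(\theta)\mathbf 1(\psi_0(\theta_1)\le c)]=c\,\mathbf EP(\theta)\qquad(\deg P\le m,\ 0\le c<1/2).$$
Hence $\psi=\psi_0(\theta_1)-3/8$ is a design function with variance $5/192$. For $k=3$, (10) gives
$$\mathbf E\|\nabla_S\psi\|^2=\frac12\int(1-z^2)\psi_0'^2\le\frac{2n+1}4\int|\psi_0'|=\frac{n(2n+1)}4.$$

**Small $m$.** For $m=2$, take $\psi=\sum_i(a_i\cdot\theta)^3$, where the $a_i$ are the vertices of a centered regular simplex. For $m=3$, take $\psi=\sum_i\theta_i^4-3/(k+2)$. These are spherical harmonics of degree $q$, so $R=q(q+k-2)$.

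They are invariant under the simplex group and the signed permutation group, respectively. In each case, all invariant polynomials of degree at most $m$ are constant on the sphere. Averaging $P$ over the group proves the design property. ∎

*Proof of the lower bounds in Theorems 1.4 and 1.7.* Let $k>p$, let $\psi$ be an $m$-design function, and set
$$g_\infty(v,u)=\|v\|\psi(\theta),\qquad g_N=g_\infty\cdot\min\{1,Nr/\|v\|\}.$$
Each $g_N$ is homogeneous and Lipschitz.

Conditioning on $(v,r)$ and using the design property gives $\nu(g_\infty)=0$. By Cauchy–Schwarz,
$$\nu(g_N)\le2\Pr[Nr<\|v\|]^{1/2}=O(N^{-k/2}).$$
Take $N=d^{2m}$, so that Lemma 3.1 applies.

We have $\|\nabla g_N\|\le C(1+\|v\|/r)$, and this bound lies in $L^p$ because $k>p$. Also $\mathrm{res}(g_N)\to j\,\mathbf E\psi^2>0$. Rescaling proves Theorem 1.4(2), with $j=1$ and $k=K-1$.

For $p=2$, dominated convergence gives
$$\frac{\mathbf E\|\nabla g_N\|^2}{\mathrm{res}(g_N)}\longrightarrow\frac1j+\frac{R(\psi)}{k-2}. \tag{11}$$
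For $m\in\{2,3\}$, Lemma 3.2(3) and the optimal choice of $j+k=K$ make this limit $1/\mathcal E_m(K)$.

For general $m$, take $j=1$. If $K=4$, take $k=3$. Otherwise take the largest even $k\le\min\{K-1,m+2\}$. In both cases, (11) is at most an absolute constant times $m^2/\min\{K,m\}$. This proves Theorem 1.7. ∎

### 3.2 At the Threshold

**Lemma 3.3 (Hiding the Singularity).** There are $\delta>0$ and a Lipschitz function $G:\mathbb R^2\to[-1,1]$ with the following properties, in polar coordinates $(r,\varphi)$.

1. $G$ is invariant under rotation by $2\pi/q$, and $\nabla G\ne0$ almost everywhere.
2. For $r\ge1$, the quantities $G-\cos q\varphi$, $\partial_rG$ and $|\partial_\varphi G|-q|\sin q\varphi|$ are $O(r^{-3})$.
3. For every measurable $\phi$ with $|\phi|\le1$, the angular average of $\phi(G)$ is a constant plus a function $D_\phi$. This function has $\|D_\phi\|_{L^1(\mathbb R^2)}=O(1)$, and its Fourier transform vanishes on the disc of radius $\delta$.

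*Proof.* We first prescribe a probability distribution for each circle, and then realize it by a quantile function. For $\xi\in\mathbb R^2$ and $t\in[0,1]$, set
$$D_0(\xi,t)=\big(\|\xi\|^{-1}\mathbf 1(t\le\|\xi\|)-1\big)\mathbf 1(\|\xi\|\le1).$$
Then $\int_0^1D_0\,dt=0$ and $\|D_0(\cdot,t)\|_1\le3\pi$.

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one on the unit disc and zero outside the disc of radius two. Let $\Psi$ be a real radial Schwartz function with $\widehat\Psi=1$ on the unit disc. Put $\Psi_\delta(\xi)=\delta^2\Psi(\delta\xi)$. For each $t$, consider the equation
$$H=\Psi_\delta*(\chi H-D_0). \tag{12}$$
The map $H\mapsto\Psi_\delta*(\chi H)$ has norm $O(\delta^2)$ on $L^\infty$. For a small fixed $\delta$, its Neumann series gives a unique bounded solution. This solution is radial and satisfies $|H|\le1/2$.

Integrating (12) in $t$ and using uniqueness shows that $\int_0^1H\,dt=0$. Since $\chi H-D_0$ has bounded support and bounded $L^1$ norm,
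$$|H|+\|\nabla_\xi H\|=O((1+\|\xi\|)^{-3})$$
uniformly in $t$.

Now set $D=D_0+(1-\chi)H$. By (12),
$$D=(D_0-\chi H)-\Psi_\delta*(D_0-\chi H).$$
Thus $D(\cdot,t)$ has bounded $L^1$ norm, and its Fourier transform vanishes on the disc of radius $\delta$.

The function $1+D(\xi,\cdot)$ is a probability density on $[0,1]$. Let $Q(r,\cdot)$ be its quantile function, where $r=\|\xi\|$. For $r\le1$, we have $Q(r,b)=rb$. For $r\ge1$, the density lies in $[1/2,3/2]$ and
$$Q+\int_0^QD(\xi,t)\,dt=b.$$
So $Q$ is Lipschitz, and $Q-b$, $\partial_rQ$ and $\partial_bQ-1$ are $O(r^{-3})$ almost everywhere on $r\ge1$.

Define
$$b(\varphi)=\frac{\arccos(\cos q\varphi)}\pi,\qquad G=\cos\big(\pi Q(r,b(\varphi))\big).$$
Parts 1 and 2 follow from these properties of $Q$ and from $\partial_bQ>0$. Since $b(\varphi)$ is uniform on $[0,1]$, Part 3 holds with $D_\phi=\int_0^1\phi(\cos\pi t)D(\cdot,t)\,dt$. ∎

*Proof of the lower bound in Theorem 1.5.* For $v\in\mathbb R$ and $u\in\mathbb R^2$, set
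$$g_N(v,u)=|v|\,G(Nu/|v|),\qquad g_N(0,u)=0.$$
This function is homogeneous. It is Lipschitz, since $\partial_vg_N=O(1)$ and $\nabla_ug_N=N\nabla G$. It converges in $L^2$ to $|v|\cos q\varphi$, so $\mathrm{res}(g_N)\to1/2$.

Conditionally on $|v|=s$, Lemma 3.3(2) gives
$$\mathbf E_u\|\nabla_ug_N\|^2=\frac{s^2}{2\pi}\int\|\nabla G\|^2e^{-s^2\|\xi\|^2/(2N^2)}d\xi\le s^2\Big(\frac{q^2}2\log N+O(1+|\log s|)\Big).$$
Hence $\mathbf E\|\nabla g_N\|^2\le\frac{q^2}2\log N+O(1)$.

To bound the defect, fix $\phi$ and $P$ and condition on $v$. The function $\phi(v,g_N)$ has angular frequencies in $q\mathbb Z$, and $\deg P<q$. So we may replace $P$ by its angular average $\bar P$, which has Gaussian mean zero. By Lemma 3.3(3), applied to $\phi(v,s\,\cdot)$, the conditional expectation equals
$$\frac1{2\pi}\int D_\phi(Nu/s)\,\bar P(u)\,e^{-\|u\|^2/2}\,du.$$

Suppose $s\le\sqrt N$. The Fourier transform of $D_\phi(N\cdot/s)$ is then bounded and vanishes on the disc of radius $\delta\sqrt N$. The transform of $\bar Pe^{-\|u\|^2/2}$ is a Gaussian times a polynomial with bounded coefficients. Parseval's identity bounds the integral by $e^{-\Omega(N)}$. The event $s>\sqrt N$ contributes at most its probability. Thus $\nu(g_N)=e^{-\Omega(N)}$.

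Take $N=\log d\cdot\log\log d$ and rescale $g_N$ into $\mathcal H^2_{3,L}$. Its defect is $d^{-\omega(1)}$ and its residual is at least $(1-o(1))\epsilon_m(d)$. Lemma 3.1 completes the proof. ∎

*Proof of the lower bound in Corollary 1.6.* Take $m=\lceil4a\rceil+4$, $\eta=1/4$ and $d=\lceil\exp\exp(1/(2q^2\epsilon))\rceil$. For small $\epsilon$, Theorem 1.5 forces $d^a\Phi(\epsilon)\ge d^{a+1}$. Hence $\Phi(\epsilon)\ge d$. ∎

Appendix C transfers these lower bounds to ReLU networks.

## Appendix

**Organization.** Appendix A analyzes the estimation error of the algorithm. Appendix B proves the SQ lemma. Appendix C treats ReLU networks.

## A Proof of Proposition 2.2

**Lemma A.1.** Let $x$ be standard Gaussian, and let $\phi$ be a random variable with $|\phi|\le1$ that may depend on $x$. Let $\widehat T,\widehat T'$ be independent means of $n\ge d$ copies of the matrix $X=\phi H_\ell(x)$, and put $T=\mathbf EX$. Then
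$$\mathbf E\|\widehat T\widehat T'^\top-TT^\top\|\le\log^{O(1)}(n)\big(\sqrt{d/n}+d^{\ell/2}/n\big).$$

*Proof.* For a sum $Z$ of independent centered matrices $Z_i$, [Tro16] bounds $\mathbf E\|Z\|^2$ by
$$\|\mathbf EZZ^\top\|+\|\mathbf EZ^\top Z\|+\mathbf E\max_i\|Z_i\|^2$$
times a factor polylogarithmic in the dimensions.

Fix a matrix $A$. Hermite orthogonality gives $\mathbf E(a^\top XAb)^2\le\|a\|^2\|Ab\|^2$ for all vectors $a,b$. Also, $\|H_\ell(x)A\|_F^2$ is a nonnegative polynomial of degree $2\ell$ with mean at most $d\|A\|_F^2$. By hypercontractivity, its expected maximum over $n$ samples is at most $\log^{O(1)}(n)\,d\|A\|_F^2$. With $\Delta=\widehat T-T$, we get
$$\mathbf E\|\Delta A\|^2\le\log^{O(1)}(n)\,(\|A\|_F^2+d\|A\|^2)/n. \tag{13}$$

Put $\Delta'=\widehat T'-T$. Since $\|T\|_F\le1$, taking $A=T^\top$ bounds the terms $\Delta T^\top$ and $T\Delta'^\top$. Taking $A=I$ gives $\mathbf E\|\Delta'\|^2\le\log^{O(1)}(n)(d^{\ell-1}+d)/n$. Also $\mathbf E\|\Delta'\|_F^2\le d^\ell/n$.

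Finally, condition on $\Delta'$ and take $A=\Delta'^\top$ in (13). This gives $\mathbf E\|\Delta\Delta'^\top\|^2\le\log^{O(1)}(n)(d^\ell+d^2)/n^2$. ∎

Below, $\Gamma\ge1$ denotes a bound $N^{O(N)}$ whose implied constant does not depend on $C_1,C_2$. For an orthonormal list $w$, define
$$T_{a,\alpha,\ell}(w)=\mathbf E[f^av^\alpha H_\ell(x_{V^\perp})],\qquad M(w)=\sum_{a,\alpha,\ell}T_{a,\alpha,\ell}(w)\,T_{a,\alpha,\ell}(w)^\top.$$

**Stability.** By (1) and Sobolev's inequality, $\|f\|_{2+4/K}=O(1)$. If $\Phi$ depends on at most $2K$ directions, then $\mathbf E[\Phi H_\ell]$ is supported on those directions. Hölder's inequality then bounds its norm by $O(\|\Phi\|_{1+1/K})$.

Suppose $w^*$ is an orthonormal list in $W$ with $\max_i\|w_i-w_i^*\|\le\eta$, and let $v^*$ denote its coordinates. For each fixed $s$, we have $\|v^\alpha\|_s\le\Gamma$ and $\|v^\alpha-(v^*)^\alpha\|_s\le\Gamma\eta$. The projections onto the two orthogonal complements differ by $O(\eta)$. Hence $\|T(w)\|_F\le\Gamma$ and
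$$\|M(w)-M(w^*)\|\le\Gamma\eta.$$

By the same moment bounds and Markov's inequality, clipping $f$ and $v^\alpha$ changes each $T$ by at most $\Gamma B^{-c}$, for some $c=c(K)>0$. Replacing $[f]$ by $[y]$ changes it by at most $2B^2\|y-f\|_2$, by Bessel's inequality.

Fix $\delta=N^{-C_0N}$. Choose $C_1$ large, and then $C_2$ large. Apply Lemma A.1 to the clipped tests divided by $B^3$. With probability $0.95$, every round satisfies $\|\widehat M-M(w)\|\le\delta$.

**Iteration.** Put $\eta_0=0$ and $\eta_{j+1}=2(\Gamma\eta_j+\delta)/\lambda$. For large $C_0$, we have $\eta_K\le\sigma$. We claim that after $j$ additions, $w$ is within $\eta_j$ of an orthonormal list $w^*$ in $W$.

Assume this for $j$, and put $V^*=\mathrm{span}(w^*)$. The range of $M(w^*)$ lies in $U^*=W\cap(V^*)^\perp$, and
$$\|\widehat M-M(w^*)\|\le\Gamma\eta_j+\delta\le\lambda.$$
A unit eigenvector of $\widehat M$ with eigenvalue above $\lambda$ is orthogonal to $w$. It lies within $(\Gamma\eta_j+\delta)/\lambda$ of $U^*$. Appending its normalized projection onto $U^*$ to $w^*$ proves the claim.

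If the loop exits early, then $\|M(w^*)\|\le2\lambda$, and so $\sum\|T(w^*)\|_F^2\le2K\lambda=\sigma^2$. Expanding $P$ in Hermite polynomials shows that $V^*$ is $N$-stalled. Otherwise $V^*=W$, which is trivially stalled.

**Regression.** Given $v$, the vector $v^*$ is Gaussian with covariance at most $K\sigma^2I$. Apply the Gaussian Poincaré inequality, conditionally on $v$, to $\mathbf E[f\mid v^*]$. This gives
$$\big(\mathbf E\,\mathrm{Var}(f\mid v)\big)^{1/2}\le\mathrm{res}(f,V^*)^{1/2}+\sqrt K\sigma.$$

Truncating $\mathbf E[f\mid v]$ at Hermite degree $N^2$ costs at most $N^{-2}$. The total squared error in the estimated coefficients has expectation $O(\|[y]-f\|_2^2+N^{2K}B^2/n)$, which is $O(N^{-2})$. Markov's inequality completes the proof. ∎

## B Proof of Lemma 3.1

We use the pairwise correlation method of [FGRVX17, DKS17], averaged over all rotations.

Write $x=(v,x')$ with $x'\in\mathbb R^{d-j}$. For a uniformly random orthonormal $k$-frame $\mathbf U$ in $\mathbb R^{d-j}$, let $D_{\mathbf U}$ be the law of examples labeled by $g(v,\mathbf U^\top x')$. Put $Z=(v,y)$. Let $D_0$ have the same marginals of $Z$ and $x'$, with the two independent.

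Let $A_i(Z)=\mathbf E[H_i(u)\mid Z]$. Jensen's inequality gives $\mathbf E\|A_i\|^2\le\binom{k+i-1}i$. For $1\le i\le m$, each entry of $A_i$ has $L^1$ norm at most $\nu(g)$ and $L^4$ norm $O(1)$. Interpolation gives $\mathbf E\|A_i\|^2=O(\nu(g)^{2/3})=O(d^{-q/2})$.

For $s<1$, obtain $D^s_{\mathbf U}$ by replacing $x'$ with $sx'+\sqrt{1-s^2}\,x''$, where $x''$ is an independent standard Gaussian. By Mehler's formula, its density with respect to $D_0$ is
$$\Lambda^s_{\mathbf U}=\sum_{i\ge0}s^i\langle A_i(Z),H_i(\mathbf U^\top x')\rangle,$$
with convergence in $L^2(D_0)$. For $\rho=\|\mathbf U^\top\mathbf U'\|$, Hermite orthogonality gives
$$|\langle\Lambda^s_{\mathbf U},\Lambda^s_{\mathbf U'}\rangle-1|\le\sum_{i\ge1}\rho^i\,\mathbf E\|A_i\|^2\le Cd^{-q/2}+C\rho^q(1-\rho)^{-k}. \tag{14}$$

For independent frames, $\Pr[\rho>t]\le Ce^{-cdt^2}$. Moreover, $1-\rho^2\ge\det(I-\mathbf U^\top\mathbf U'\mathbf U'^\top\mathbf U)$. This determinant has Wilks' distribution. It is a product of independent $\mathrm{Beta}((d-j-k-i+1)/2,k/2)$ variables, for $1\le i\le k$ [And03, §8.4]. Hence $\mathbf E(1-\rho)^{-2k}=O(1)$.

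We may assume $\eta\le1/4$. Set $\tau=d^{-q/4+\eta}$ and $t=d^{-1/2+\eta/q}$. Fix a query. Let $S$ be the set of frames for which its expectation exceeds its $D_0$-expectation by more than $\tau$, and suppose $\beta=\Pr[S]>0$.

The mixture of the $D_{\mathbf U}$ over $S$ is at total variation distance at least $\tau$ from $D_0$. The smoothed mixtures converge weakly to it as $s\to1$. Total variation is lower semicontinuous under weak convergence, and its square is at most the $\chi^2$-divergence. Average (14) over $S\times S$, split at $\rho=t$, and use Cauchy–Schwarz. This gives
$$\tau^2\le Cd^{-q/2}+Ct^q+C\beta^{-2}e^{-cdt^2/2}.$$
The first two terms are $o(\tau^2)$, so $\beta\le\exp(-d^{\Omega(1)})$. The same bound holds for deviations in the other direction.

Now fix the learner's coins and answer its queries according to $D_0$. Let $h$ be its output. Add the query $(\bar h-\bar y)^2/(4\log^2d)$, where bars denote clipping to $[-\log d,\log d]$. If there are fewer than $2^{d^{c'}}$ queries, for a small $c'>0$, then all answers are valid for a $1-o(1)$ fraction of frames. For these frames,
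$$\mathbf E_{D_{\mathbf U}}(h-y)^2\ge\mathbf E_{D_0}(\bar h-\bar y)^2-4\tau\log^2d\ge\mathbf E\,\mathrm{Var}(\bar y\mid v)-4\tau\log^2d.$$
Since $|g(x)|\le C\|x\|$, clipping changes the expected conditional variance by $d^{-\omega(1)}$. The error therefore exceeds $\mathrm{res}(g)-1/\log d$. ∎

## C Hard Instances That Are ReLU Networks

We use the following fact.

**Fact C.1 ([ABP99]).** Suppose that $\Theta_n\to\Theta$ in $W^{1,K}_{\rm loc}(\mathbb R^K,\mathbb R^K)$, and that $\det D\Theta\ne0$ on a bounded measurable set $E$. Then the images of Lebesgue measure on $E$ under $\Theta_n$ converge in total variation to its image under $\Theta$.

By approximation with simple functions, the same holds for every integrable signed density supported on $\{\det D\Theta\ne0\}$.

Fix $d$ and one of the hard links $g$ from Section 3. Give the boundary of the cube $[-1,1]^{j+k}$ its standard Freudenthal triangulation of mesh $1/n$. Let $g^{(n)}$ agree with $g$ at the vertices and be linear on the cone over each simplex. This function is a max–min of linear forms [Ovc02], so it is a bias-free ReLU network.

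The simplices have uniformly bounded shape. Hence the $g^{(n)}$ are uniformly Lipschitz and converge to $g$ uniformly on the sphere, and $\nabla g^{(n)}\to\nabla g$ almost everywhere. Their residuals and gradient moments therefore converge to those of $g$.

It remains to control the defect. For a fixed $P$, the supremum over $\phi$ in $\nu(g)$ is the total variation norm of the image of $P(u)\,d\mathcal N$ under $(v,g)$.

Partition $\{\nabla_ug\ne0\}$ into sets on which $\partial_{u_i}g\ne0$. On the $i$-th set, apply Fact C.1 to the map that replaces $u_i$ by $g(v,u)$, and then project to $(v,g)$. The corresponding image measures converge in total variation.

The set $\{\nabla_ug=0\}$ is null, except for the Jacobi construction, which we used only with $j=1$. There $g=|v|/8$ is linear near almost every point of this set. So at almost every such point, $g^{(n)}=g$ for all large $n$.

The polynomials $P$ form a finite-dimensional space, so $\nu(g^{(n)})\to\nu(g)$. Taking $n$ large and rescaling by a factor tending to one gives every lower bound of Section 1.1 for noiseless bias-free ReLU networks. ∎
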